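# COLLAPSE OF PROJECTION DEPTH AND BIAS OF PROJECTION MEDIANS NEAR BREAKDOWN FOR NORMAL DATA

Claude

*Autonomous unpublished manuscript*

For $n$ points in general position in $\mathbb R^d$, the projection depth built on the median and the modified median absolute deviation $\mathrm{MAD}_k$ is positive everywhere once the integer $\nu=\lfloor (n+k+1)/2\rfloor-d$ is positive. The same integer governs the breakdown of the projection median. The sizes of the depth and the bias behind these qualitative facts are studied for normal samples with $d/n$ bounded away from one.

With probability tending to one, the sample depth equals the population depth times $\binom nd^{-1/\nu}$, up to a power of $n$ and at all points simultaneously. For the ordinary MAD, even the deepest point therefore has superpolynomially small depth exactly when $\nu=o(n/\log n)$. For fixed $\nu$ and a nonrandom point whose Mahalanobis distance diverges, a Weibull limit with explicit constants is obtained.

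Suppose further that $k\le d-1$, that $d$ is proportional to $n$, and that the last $m\le\nu$ observations are replaced by points fixed in advance. The worst displacement of the projection median is then $\binom{n-m}{d}^{1/(\nu-m+1)-1/\nu}$, up to a power of $n$. For $m=\nu\ge2$ this is exponential in $d$, although the asymptotic maximum bias is free of the dimension.

*AMS subject classifications.* Primary 62F35, 62H12; secondary 60B20, 60G70.

*Key words and phrases.* Projection depth, projection median, median absolute deviation, breakdown point, maximum bias, high dimension.

## 1. Introduction

Projection depth ranks a point by its largest standardized deviation over all one-dimensional projections of the data. The idea is due to Stahel (1981) and Donoho (1982). Zuo (2003) developed the resulting depth functions and medians. Following Tyler (1994) and Gather and Hilker (1997), he standardized by a modified median absolute deviation $\mathrm{MAD}_k$. For $k\le d-1$ and $n\ge 2(d-1)^2+k+1$, his Theorem 3.4 gives the projection median the breakdown point $(\nu+1)/n$, with $\nu$ as above.

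The proof of that theorem uses general position to bound the scale of a projection away from zero, and gives no value for the bound. This paper asks how small the scale actually gets, and what that does to the depth and to its median.

Existing results lie on either side of this question. For normal data, Depersin and Lecué (2021) show that the MAD is within a constant factor of its population value in every direction, provided $n/d$ exceeds a large constant and the contamination fraction is small. The asymptotic maximum bias of the projection median was found by Adrover and Yohai (2002) and Zuo, Cui and Young (2004), and at the normal model it does not depend on $d$. On the other side, the MAD vanishes in some direction when $\nu\le0$. For degeneracy in still higher dimensions, see Chakraborty and Chaudhuri (2014) and Pires and Branco (2019). We know of no description of the passage from one situation to the other.

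The closest mathematical work concerns row submatrices of Gaussian matrices. Fickus and Mixon (2012) control their conditioning by union bounds. In connection with a phase retrieval problem of Balan and Wang (2015), Häggblom (2026) considers a $(2M-1)\times M$ Gaussian matrix. He shows by a second moment argument that, with probability bounded away from zero, some $M\times M$ submatrix has least singular value $O\big(M^{-1/2}\binom{2M-1}{M}^{-1}\big)$. This is the linear analogue of finding one direction of tiny scale when $\nu=1$.

One such direction says little about the deepest point, which can lie on the corresponding hyperplane. Our main tool, Lemma A.3, shows that these hyperplanes are so varied that no point is close to all of them. It allows $\nu$ to grow and holds with probability tending to one.

Section 2 gives the uniform estimate for the sample depth and a limit law. Section 3 treats the bias of the projection median. Section 4 collects some concluding remarks, and the proofs are in the Appendix.

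## 2. Collapse of the sample depth

**2.1. Definitions.** Let $Z=\{Z_1,\dots,Z_n\}$ be a data set in $\mathbb R^d$. For a unit vector $u$, let $r_1\le\dots\le r_n$ be the ordered values of $|u'Z_i-\mathrm{Med}(u'Z)|$. As in Zuo (2003), for $1\le k\le n$ put
$$\mathrm{MAD}_k(u'Z)=\tfrac12\big(r_{\lfloor (n+k)/2\rfloor}+r_{\lfloor (n+k+1)/2\rfloor}\big),$$
so that $k=1$ gives the ordinary MAD. With the convention $0/0=0$, the *outlyingness* and the *projection depth* are
$$O(x,Z)=\sup_{\|u\|=1}\frac{|u'x-\mathrm{Med}(u'Z)|}{\mathrm{MAD}_k(u'Z)},\qquad PD(x,Z)=\frac1{1+O(x,Z)}.$$
A *projection median* $PM(Z)$ is a minimizer of the convex function $O(\cdot,Z)$. Our bounds hold for every minimizer. Write
$$h=\lfloor (n+k+1)/2\rfloor,\qquad \nu=h-d,$$
and note that $h>n/2$.

Let $X_1,\dots,X_n$ be a sample from a nonsingular normal distribution $F$, and write $O_n$ and $PD_n$ for its outlyingness and depth. By affine invariance we take $F=N_d(\mathbf 0,\mathbf I)$; otherwise all distances are Mahalanobis distances. The population depth for (Med, MAD) is
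$$PD(x,F)=\kappa/(\kappa+\|x\|),\qquad \kappa=\Phi^{-1}(3/4).$$

Throughout, $\eta\in(0,1)$ is fixed, and $c$ and $C$ denote positive constants depending only on $\eta$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in all other parameters allowed by the statement.

**2.2. Uniform behavior.** The scale is small in a direction when $h$ observations lie close to a hyperplane. Any $d$ points lie on a hyperplane, so this requires $\nu$ coincidences, and there are about $\binom nd$ opportunities for them. This suggests a smallest scale near $\binom nd^{-1/\nu}$. The first theorem shows that this factor affects every point of the space.

**THEOREM 2.1.** *Let $\nu\ge1$ and $d\le(1-\eta)n$. Then w.h.p., for all $x\in\mathbb R^d$,*
$$n^{-C}\binom nd^{-1/\nu}\le\frac{PD_n(x)}{PD(x,F)}\le n^{C}\binom nd^{-1/\nu}.\tag{2.1}$$
*The first inequality needs no restriction on $d/n$.*

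For $k=1$, the condition $\nu\ge1$ means $n\ge2d$. In that case $\binom nh/\binom nd$ lies between $n^{-\nu}$ and $n^\nu$, and $2^n/n^2\le\binom nh\le2^n$. This gives the following.

**COROLLARY 2.1.** *For the ordinary MAD and $n\ge2d$, so that $\nu=\lfloor n/2\rfloor+1-d$, w.h.p.*
$$n^{-C}2^{-n/\nu}\le\sup_xPD_n(x)\le n^C2^{-n/\nu}.$$

**REMARK 2.1.** (i) The maximal population depth is one. In the corollary, the maximal sample depth falls below every power of $n$ if and only if $n-2d=o(n/\log n)$.

(ii) The choice $k=d-1$, which Zuo (2003) made for the sake of the breakdown point, has a second merit. It gives $\nu=\lfloor (n-d)/2\rfloor$ and $\binom nd^{1/\nu}\le n^3$. On clean data with $n\ge d+2$ the loss is then at most polynomial. Section 3 shows that contamination brings the exponential factor back.

**2.3. Limiting distribution.** For fixed $\nu$, the powers of $n$ in (2.1) can be removed at a distant point. Put
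$$a_n=\sqrt{\frac h\pi}\,\left(\frac{\binom nh}{\Gamma(1+\nu/2)}\right)^{1/\nu},$$
and let $\mathcal E$ be a standard exponential variable.

**THEOREM 2.2.** *Let $\nu\ge1$ be fixed, $d\le(1-\eta)n$ and $n\to\infty$. Let $x=x_n$ be nonrandom with $\|x\|\to\infty$. Then*
$$\kappa\,a_n\,\frac{PD_n(x)}{PD(x,F)}\xrightarrow{d}\mathcal E^{1/\nu}.$$

By conditioning, the theorem also applies to a new observation from $F$. Since the limit is random, no deterministic rescaling makes the sample depth consistent in ratio.

**EXAMPLE 2.1.** Take the ordinary MAD and $n=2d$, the smallest sample size with $\nu\ge1$. Then $\nu=1$ and $a_n\sim2\pi^{-3/2}4^d$. For a new observation $X$,
$$4^d\,\frac{PD_n(X)}{PD(X,F)}\xrightarrow{d}\frac{\pi^{3/2}}{2\kappa}\,\mathcal E\approx4.13\,\mathcal E .$$

## 3. Projection medians near breakdown

Assume now that $k\le d-1$. If $\nu+1$ observations are moved to a generic point $z$, every hyperplane through $z$ and $d-1$ other observations carries $h$ points. Only $z$ then has finite outlyingness, and the median breaks down. This is the construction in the proof of Theorem 3.4 of Zuo (2003). We determine what smaller numbers of outliers can do.

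For $1\le m\le\nu$, let $Z=\{X_1,\dots,X_{n-m},z_1,\dots,z_m\}$ and
$$B_m=\binom{n-m}{d}^{\frac1{\nu-m+1}-\frac1\nu}.$$

**THEOREM 3.1.** *Let $2\le d\le(1-\eta)n$, $1\le k\le d-1$ and $1\le m\le\nu$.*

(i) *For any nonrandom $z_1,\dots,z_m$, w.h.p. $\|PM(Z)\|\le n^CB_m$.*

(ii) *Assume that $d\ge\eta n$ or that $(\nu-m+1)\log n\le cd$. If $z_1=\dots=z_m=z$ is nonrandom, then w.h.p.*
$$\|PM(Z)-z\|\le n^C(1+\|z\|)^2/B_m .$$

(iii) *If $m<\nu$, then w.h.p., simultaneously for all $z_1,\dots,z_m$,*
$$\|PM(Z)\|\le n^C\binom{n-m}{d}^{\frac1{\nu-m}-\frac1\nu}.$$

**REMARK 3.1.** (i) If $B_m\ge8n^C$, take $\|z\|=B_m/(8n^C)$ in part (ii). Then $\|PM(Z)\|\ge\|z\|/2$. Thus, under the assumption of part (ii), the worst displacement by outliers fixed in advance is $B_m$ up to a power of $n$. Part (iii) limits what can be gained by choosing the outliers after seeing the data.

(ii) The result reaches into the range $n\ge2(d-1)^2+k+1$ of Zuo's theorem. Suppose there that $\log n\le cd$, and take $m=\nu$, the largest number of outliers that his theorem tolerates. For large $n$ we have $n/4\le\nu\le n/2$, so $B_\nu\ge(n/2d)^d/16$.

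**EXAMPLE 3.1.** Let $n=5d$ and $k=d-1$, so that $\nu=0.4n$. With $m=\nu+1-j$ outliers, the worst displacement is $(27/4)^{d/j}$ up to a power of $n$. It is superpolynomial exactly when $j=o(n/\log n)$. The asymptotic maximum bias at 40% contamination, by contrast, is a constant independent of $d$.

**EXAMPLE 3.2.** Let $k=1$ and $n=2d+2$, so that $\nu=2$ and $B_2=\binom{2d}{d}^{1/2}$. Suppose that there are no outliers, but that one of $n-1$ independent observations has been recorded twice. Conditioning on it and applying part (ii), we find that w.h.p. the projection median lies within $n^C2^{-d}$ of the duplicated point.

## 4. Concluding remarks

General position keeps the projection depth positive and the projection median bounded. For normal data, the constants in both statements can be exponential in the dimension. Raising $k$ to $d-1$ cures the problem for clean samples, but not for samples contaminated almost to the point of breakdown.

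Several questions are left open. Theorems 2.1 and 3.1 are accurate only up to a power of $n$. They do not identify the bias when the contamination fraction stays a fixed distance below $\nu/n$, nor the efficiency of the median when $\nu$ is fixed. For outliers chosen after seeing the data, a gap remains between the exponents $1/(\nu-m+1)$ and $1/(\nu-m)$. Finally, our proofs use normality, and they concern the exact supremum over directions. Approximations based on a limited set of directions may behave differently.

## APPENDIX: PROOFS AND AUXILIARY LEMMAS

We take $n$ large throughout. The letter $g$ denotes a standard normal variable and $\chi_l$ an independent chi variable with $l$ degrees of freedom. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\succeq$ the semidefinite order. If $U$ is one coordinate of a uniform unit vector in $\mathbb R^l$, then $P(|U|>s)\le2e^{-ls^2/2}$, and $1-U^2$ is $\mathrm{Beta}((l-1)/2,1/2)$.

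A *slab of half-width* $s$ is a set $\{x:|u'x-b|\le s\}$ with $\|u\|=1$. We use without further mention that $\max_i\|X_i\|\le n$ w.h.p.

**LEMMA A.1.** *Let $Z$ be any data set of size $n$.*

(i) *For each unit $u$, a slab of half-width $r_h$ contains $h$ points of $Z$, and*
$$r_h/2\le(r_{h-1}+r_h)/2\le\mathrm{MAD}_k(u'Z)\le r_h .$$

(ii) *Let $y$ be a nonconstant affine function with $|y|\le t$ at $h$ points of $Z$, where $t>0$. Then $|\mathrm{Med}(y(Z))|\le t$, and $1+O(x,Z)\ge|y(x)|/(2t)$ for all $x$.*

**PROOF.** Part (i) holds because $\lfloor(n+k)/2\rfloor\in\{h-1,h\}$. In (ii), fewer than $n/2$ values lie outside $[-t,t]$, so the median lies inside. Hence $\mathrm{MAD}_k(y(Z))\le2t$ and $O(x,Z)\ge(|y(x)|-t)/(2t)$. □

The next lemma is a union bound, combined with a column distance argument familiar from Sankar, Spielman and Teng (2006).

**LEMMA A.2.** *Let $j\ge1$, let $z$ be nonrandom and put $s=n^{-6}\binom nd^{-1/j}$. Each of the following events has probability at most $2n^{-3}$:*

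(i) *some slab of half-width $s$ contains $d+j$ of the $X_i$;*

(ii) *some slab of half-width $s$ contains $z$ and $d+j-1$ of the $X_i$.*

**PROOF.** For (ii), fix $d+j-1$ indices and let $A$ have the corresponding rows $(X_i-z)'$. If the slab exists, then $\|Au\|\le2s\sqrt n$ for a unit vector $u$. Some coordinate of $u$ has modulus at least $d^{-1/2}$. So some column of $A$ is within $2sn$ of the span of the others.

Given the other columns, this distance is the length of a shifted standard normal vector of dimension at least $j$. It is at most $2sn$ with probability at most $(2sn)^j$. There are $d$ columns and at most $n^j\binom nd$ index sets, so the total probability is at most
$$n\binom nd(2sn^2)^j\le2n^{-3}.$$
For (i), condition on the first of the $d+j$ points and use it as $z$. □

The following lemma goes in the opposite direction. Its last step uses a resolvent trace as a potential, an idea from Batson, Spielman and Srivastava (2012). The potential is reduced geometrically with independent batches of data, as in the golfing scheme of Gross (2011).

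**LEMMA A.3.** *There are $c_0,C_0>0$, depending only on $\eta$, with the following property. Let $V_i=(\xi_i,G_i)$, $i\le n$, be i.i.d. in $\mathbb R^{1+p}$, where $\xi_i\sim N(\cos\alpha,\sin^2\alpha)$ and $G_i\sim N_p(\mathbf 0,\mathbf I)$ are independent and $\alpha$ is arbitrary. Assume that $p\le(1-\eta)n$, $j\ge1$ and $j\log n\le c_0p$. Put*
$$t=n^{C_0}\binom np^{-1/j}.$$
*Then $t\le1/n$, and w.h.p. for every $\theta\in\mathbb R^{1+p}$ there is a unit vector $w$ such that*
$$|w'\theta|\ge n^{-10}\|\theta\|\quad\text{and}\quad|w'V_i|\le t\ \text{ for at least }p+j\text{ indices }i .$$

**PROOF.** Define $K$ by $\eta K^2/32=61$, and put
$$C_0=40+3\log(2/\eta),\qquad\delta=K\sqrt{(\log n)/p},\qquad q=\lceil2\log_2n\rceil\le3\log n .$$
The constant $c_0$ is chosen last. We have $j\delta^2\le K^2c_0$ and $p\ge(\log n)/c_0$. So we may assume that $j\delta^2$ is below any given absolute constant, and that each term $e^{-cp}$ appearing below is at most $n^{-61}$. Since $\binom np\ge(n/p)^p\ge e^{\eta p}$, we may also assume that $t\le1/n\le\delta$ and $qj\le\eta n/2$.

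Split the indices into $q$ *blocks* of size $j$ and a *base* of size $n_0=n-qj$. Then $n_0-p\ge\eta n/2$. Hence $N_0=\binom{n_0}p\ge(\eta/2)^{qj}\binom np$, and
$$N_0t^j\ge n^{40j}.\tag{A.1}$$
For a $p$-subset $S$ of the base, let $w_S=(w_S^0,w_S^1)\in\mathbb R\times\mathbb R^p$ be a unit vector orthogonal to $V_i$, $i\in S$. Call $S$ *regular* if $|w^0_S|\le\delta$. A set used as a subscript on $V$, $G$ or $\xi$ selects the corresponding rows.

*Step 1: the normals span.* We have $w_S^1=-w_S^0G_S^{-1}\xi_S$, and $\|G_S^{-1}\xi_S\|$ is distributed as $\|\xi_S\|/|g|$. Since $E\xi_i^2=1$ and $E\xi_i^4\le3$, we have $P(\|\xi_S\|^2\le p/4)\le e^{-cp}$. So $S$ is regular except with probability at most $e^{-cp}+2n^{-K^2/8}\le n^{-60}$.

Let $J$ be a $(p+1)$-subset of the base. The vectors $w_{J\setminus\{i\}}$, $i\in J$, are the normalized columns of $V_J^{-1}$, up to sign. Therefore
$$\sum_{i\in J}w_{J\setminus\{i\}}w_{J\setminus\{i\}}'\succeq\big(\|V_J\|\,\|V_J^{-1}\|\big)^{-2}\,\mathbf I .$$
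The distance from a column of $V_J$ to the span of the others is distributed as $|g|$ for the last $p$ columns. For the first column it is distributed as $\|\xi_J\||U|$, where $U$ is a coordinate of an independent uniform unit vector in $\mathbb R^{p+1}$. Each distance is thus at least $n^{-2}$ except with probability $O(n^{-2})$. The sum of their inverse squares is $\|V_J^{-1}\|_F^2$. Also $E\|V_J\|_F^2\le n^2$.

So, with probability $1-O(1/n)$, we have $\|V_J^{-1}\|\le n^3$, $\|V_J\|\le n^2$, and all $p$-subsets of $J$ are regular. By Markov's inequality, w.h.p. at least half of the sets $J$ have these properties. Averaging over $J$ gives, w.h.p.,
$$\Omega:=\frac1{N_0}\sum_{S\text{ regular}}w_Sw_S'\succeq n^{-12}\,\mathbf I.\tag{A.2}$$

*Step 2: pairs of normals.* Let $\gamma_{ST}$ be the absolute cosine of the angle between $w_S^1$ and $w_T^1$, and let $l=|S\setminus T|\ge1$. We claim that
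$$P(\gamma_{ST}>\delta)\le4e^{-l\delta^2/8},\qquad E(1-\gamma_{ST}^2)^{-j}\le e^2\quad\text{if }l>3j.\tag{A.3}$$

Condition on the rows in $I=S\cap T$. Let $f$ be the solution of least norm of $G_If=\xi_I$, with $f=0$ if $I$ is empty. Then $w_S^1$ is proportional to $f+v$, where $v$ lies in the $l$-dimensional space $\ker G_I$ and solves
$$G_{S\setminus I}\,v=\xi_{S\setminus I}-G_{S\setminus I}f .$$
The restriction of $G_{S\setminus I}$ to $\ker G_I$ is a standard Gaussian $l\times l$ matrix. It is independent of the right side, because $f\perp\ker G_I$. Hence $v$ is spherically symmetric in $\ker G_I$. By Anderson's (1955) inequality, $\|v\|$ is stochastically at least $\|f\|\chi_l/|g|$.

Up to sign, the direction of $w_S^1$ is therefore $af/\|f\|+b\zeta$, with $a,b\ge0$ and $a^2+b^2=1$ (the first term is absent if $f=0$). Here $b^2$ is stochastically at least $\mathrm{Beta}(l/2,1/2)$, and $\zeta$ is an independent uniform unit vector in $\ker G_I$. The direction of $w_T^1$ has a conditionally independent representation of the same form, with the same $f$ and with $\tilde\zeta$ in place of $\zeta$. Thus
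$$\gamma_{ST}\le a+|\zeta'\tilde\zeta|,\qquad1-\gamma_{ST}^2\ge b^2\big(1-(\zeta'\tilde\zeta)^2\big).$$
The first inequality gives the tail bound in (A.3). The second gives the moment bound, since for $s\ge3j$
$$E\,\mathrm{Beta}(s/2,1/2)^{-j}=\prod_{i=1}^j\Big(1+\frac1{s-2i}\Big)\le e .$$

*Step 3: one block.* Given the base, let $P_S$ be the probability that a new vector $V$ satisfies $|w_S'V|\le t$. Let $P_{ST}$ be the probability that it does so for both $S$ and $T$. For regular $S$ and $T$, put
$$\psi_{ST}=\big(P_{ST}/(P_SP_T)\big)^j-1 .$$

The variable $w_S'V$ is normal with mean $O(\delta)$ and variance $1+O(\delta^2)$, so $P_S=2t(2\pi)^{-1/2}e^{O(\delta^2)}$. Conditioning on $\xi$ shows that the joint density of $(w_S'V,w_T'V)$ is at most $(2\pi)^{-1}(1-\gamma_{ST}^2)^{-1/2}e^{O(\delta^2)}$. If $\gamma_{ST}\le\delta$, their covariance is $O(\delta)$, and the joint density equals $(2\pi)^{-1}e^{O(\delta^2)}$ on $[-t,t]^2$. All implied constants are absolute. As $j\delta^2$ is small, $|\psi_{ST}|\le1/8$ when $\gamma_{ST}\le\delta$, and always
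$$|\psi_{ST}|\le\min\big\{2(1-\gamma_{ST}^2)^{-j/2},\ (2/t)^j\big\}.$$

Let $\Psi$ be $N_0^{-2}$ times the sum of $|\psi_{ST}|$ over regular pairs with $\gamma_{ST}>\delta$, the diagonal included. Pairs with $l\le3j$ form a fraction at most $n^{6j}/N_0$ of all pairs. By (A.1) they contribute at most $n^{-33}$ to $\Psi$.

For a uniformly chosen pair, $l$ is hypergeometric with mean at least $\eta p/2$. Hoeffding's (1963) inequality and (A.3) give
$$P(\gamma_{ST}>\delta)\le e^{-\eta^2p/8}+4e^{-\eta p\delta^2/32}\le n^{-60}.$$
By the Cauchy–Schwarz inequality and (A.3), pairs with $l>3j$ contribute at most $2en^{-30}$ to $E\Psi$. Hence $\Psi\le n^{-25}$ w.h.p.

From now on, fix a base for which this bound and (A.2) hold. Put $y_S=\Omega^{-1/2}w_S$, so that $\|y_S\|^2\le n^{12}$. For block $b$, define
$$\iota_{S,b}=P_S^{-j}\,\mathbf 1\{|w_S'V_i|\le t\text{ for all }i\text{ in block }b\},\qquad H_b=\frac1{N_0}\sum_{S\text{ regular}}\iota_{S,b}\,y_Sy_S' .$$
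The matrices $H_b$ are independent and positive semidefinite, with mean $\mathbf I$. For fixed symmetric matrices $M_1$ and $M_2$,
$$E\operatorname{tr}\big[M_1(H_b-\mathbf I)M_2(H_b-\mathbf I)\big]=\frac1{N_0^2}\sum_{S,T\text{ regular}}\psi_{ST}\,(y_S'M_1y_T)(y_S'M_2y_T)\le\tfrac14\|M_1\|_F\|M_2\|_F.\tag{A.4}$$
To see the inequality, note that $N_0^{-2}\sum(y_S'M_iy_T)^2=\|M_i\|_F^2$. So the pairs with $\gamma_{ST}\le\delta$ contribute at most $\frac18\|M_1\|_F\|M_2\|_F$. The remaining pairs contribute at most $n^{24}\Psi\|M_1\|\|M_2\|$.

*Step 4: all blocks.* Put $A_0=0$, $A_b=8(A_{b-1}+H_b)$ and $\phi_b=\operatorname{tr}(\mathbf I+A_b)^{-1}$. Write $H=H_b$, $M=(\mathbf I+A_{b-1})^{-1}$ and $L=(\mathbf I+8A_{b-1})^{-1}$. For any vectors $x$ and $v$,
$$2x'v-v'(L^{-1}+8H)v=\big[2(x-HMx)'v-v'L^{-1}v\big]+\big[2(Mx)'Hv-8v'Hv\big].$$
Maximizing over $v$, separately in the two brackets on the right, gives
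$$(\mathbf I+A_b)^{-1}\preceq(\mathbf I-MH)L(\mathbf I-HM)+MHM/8 .$$
Take traces and expectations given the earlier blocks. By (A.4),
$$E(\phi_b\mid A_{b-1})\le\operatorname{tr}\big[(\mathbf I-M)^2L\big]+\tfrac14\|M^2\|_F\|L\|_F+\tfrac18\operatorname{tr}M^2 .$$
For $\lambda\ge0$ we have $\lambda^2/((1+\lambda)^2(1+8\lambda))\le1/(8(1+\lambda))$, so the first term is at most $\phi_{b-1}/8$. Since $L\preceq M\preceq\mathbf I$, the other two are at most $\phi_{b-1}/4$ and $\phi_{b-1}/8$.

It follows that $E\phi_q\le(p+1)2^{-q}\le1/n$. So w.h.p. $\phi_q\le1/2$, which implies $A_q\succeq\mathbf I$ and
$$\sum_bH_b\succeq8^{-q}\,\mathbf I\succeq n^{-7}\,\mathbf I .$$
The total weight $N_0^{-1}\sum_{S,b}\iota_{S,b}$ has mean at most $q$, so it is at most $n$ w.h.p. Evaluate the last display at $\Omega^{1/2}\theta$ and use (A.2). For every $\theta$, this yields $S$ and $b$ with $\iota_{S,b}>0$ and $(w_S'\theta)^2\ge n^{-20}\|\theta\|^2$. The vector $w_S$, with the $p+j$ indices in $S$ and block $b$, is as required. □

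**PROOF OF THEOREM 2.1.** By Lemmas A.1(i) and A.2(i), w.h.p. the scale is at least $\frac12n^{-6}\binom nd^{-1/\nu}$ in every direction. Thus $O_n(x)\le2n^6\binom nd^{1/\nu}(\|x\|+n)$, which gives the first inequality.

For the second we prove slightly more. Let $h\le n_1\le n$ and $d\le(1-\eta)n_1$. We claim that w.h.p., for every data set $Z$ of size $n$ containing $X_1,\dots,X_{n_1}$ and every $x$,
$$1+O(x,Z)\ge n^{-C}\binom{n_1}d^{1/\nu}(1+\|x\|).\tag{A.5}$$

Suppose first that $\nu\log n\le c_0d$. Apply Lemma A.3 to the $n_1$ vectors $(1,X_i)$, with $\alpha=0$, $p=d$, $j=\nu$ and $\theta=(1,x)$. The resulting affine function $y(\cdot)=w'(1,\cdot)$ is nonconstant, because $t<1$. Lemma A.1(ii) gives (A.5).

Suppose instead that $\nu\log n>c_0d$. Since also $\nu>n/2-d$, we have $\nu\ge cn/\log n$, and so $\binom{n_1}d^{1/\nu}\le2^{n/\nu}\le n^C$. Lemma A.1(ii), with $t=n$ and $y$ the projection on the direction of $x$, gives $1+O(x,Z)\ge\max\{1,\|x\|/(2n)\}$. This implies (A.5) with a larger $C$.

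Taking $n_1=n$ completes the proof. □

For Theorem 2.2, write $X_i=(Y_i,W_i)\in\mathbb R\times\mathbb R^{d-1}$, $Y=(Y_1,\dots,Y_n)'$ and $W=(W_1,\dots,W_n)'$. For an $h$-subset $S$, let
$$L_S=\Big\{a\in\mathbb R^n:\ a_i=0\text{ for }i\notin S,\ \sum a_i=0,\ \sum a_iW_i=0\Big\}.$$
This is a uniformly distributed $\nu$-dimensional subspace of the zero-sum vectors supported on $S$. Let $Q_S$ be the orthogonal projection onto $L_S$, and put $R_S=\|Q_SY\|$. Thus $R_S^2$ is the residual sum of squares of the regression of $Y$ on $W$, with intercept, within $S$.

Put $N=\binom nh$ and $b_\nu=2^{-\nu/2}/\Gamma(1+\nu/2)$. Given $W$, $R_S$ is a $\chi_\nu$ variable. Hence $P(R_S\le t\mid W)\le b_\nu t^\nu$, and the ratio of the two sides tends to one as $t\to0$. The next lemma says that the minimum behaves as if the $R_S$ were independent, as in the random energy model of Derrida (1981).

**LEMMA A.4.** *If $\nu$ is fixed and $d\le(1-\eta)n$, then $b_\nu N\min_SR_S^\nu\xrightarrow{d}\mathcal E$.*

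**PROOF.** Note that $N\ge2^{n-h}\ge2^{\eta n/2}$. Call distinct sets $S$ and $T$ *linked* if $\|Q_SQ_T\|>n^{-1/4}$. This property depends on $W$ only. Write $I=S\cap T$ and $l=|S\setminus T|$. For a uniformly chosen pair, $l\ge\eta n/8$ except with exponentially small probability.

*Step 1: most pairs are not linked.* Let $l\ge\eta n/8$. If $I$ is empty, then $Q_SQ_T=0$. Otherwise, the least singular value of the $|I|\times(d-1)$ matrix $W_I$ is at least $\sqrt{d-1}-\sqrt{|I|}-s$ with probability at least $1-e^{-s^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. So it is at least $c\sqrt n$ w.h.p.

Let $a$ be a unit vector in $L_T$, chosen as a function of $W_T$. Let $\beta$ be the solution of least norm of $W_I\beta=a_I$, so that $\|\beta\|=O_P(n^{-1/2})$. For $v\in\ker W_I$, the vector $a-W(\beta+v)$ vanishes on $I$, and it has the same image under $Q_S$ as $a$. Hence
$$\|Q_Sa\|\le\min_{v\in\ker W_I}\|W_{S\setminus T}(\beta+v)\| .$$
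The kernel has dimension $l-\nu-1$ and is orthogonal to $\beta$. Given $W_T$, the right side is therefore distributed as $\|\beta\|\chi_{\nu+1}$. Applying this to an orthonormal basis of $L_T$ gives $\|Q_SQ_T\|=O_P(n^{-1/2})$. So a uniformly chosen pair is linked with probability $o(1)$.

*Step 2: linked pairs are negligible.* We show that, for $t=O(N^{-1/\nu})$,
$$\sum_{S\ne T}P(R_S\le t,\ R_T\le t,\ S\text{ and }T\text{ linked})\to0.\tag{A.6}$$

Suppose first that $1\le l\le\nu+2$, and pick $i\in S\setminus T$. Conditioning on everything except $Y_i$ gives
$$P(R_S\le t,R_T\le t\mid W)\le b_\nu t^\nu\min\{1,t/\|Q_Se_i\|\},$$
where $e_i$ is the $i$th coordinate vector. Since $P(\|Q_Se_i\|\le\sqrt t)=O(\sqrt{nt})$, these pairs contribute $O(n^{2\nu+4}\sqrt{nt})=o(1)$.

Now let $l\ge\nu+3$. Let $U$ be a matrix whose columns are an orthonormal basis of $L_S$, and put $\Delta=\det(U_{S\setminus T}'U_{S\setminus T})$. Conditioning on everything except $Y_{S\setminus T}$ gives
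$$P(R_S\le t,R_T\le t\mid W)\le(b_\nu t^\nu)^2\Delta^{-1/2}.$$
We have $\Delta\ge\det(U'\Pi U)$, where $\Pi$ projects onto the $(l-1)$-dimensional space of zero-sum vectors on $S\setminus T$. Represent $U$ as $A(A'A)^{-1/2}$, where $A$ is a standard Gaussian $(h-1)\times\nu$ matrix; this frame is independent of $A'A$. Wishart determinants are products of independent chi-square variables, so
$$E\Delta^{-1}\le\frac{E\det(A'\Pi A)^{-1}}{E\det(A'A)^{-1}}=\prod_{i=1}^\nu\frac{h-i-2}{l-i-2}.$$
The product is always at most $n^\nu$, and it is bounded when $l\ge\eta n/8$. Its average over pairs is therefore bounded. Step 1 and the Cauchy–Schwarz inequality now give (A.6).

*Step 3: a small perturbation.* Fix $\lambda>0$ and $K>1$. Put $t=(\lambda/(b_\nu N))^{1/\nu}$ and $s=Kt$. Write $Y=\sqrt{1-s^2}\,Y^0+sY^1$, with independent standard normal vectors $Y^0$ and $Y^1$. Call $S$ a *candidate* if $\|Q_SY^0\|\le K^2t$.

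We can also write $Y^0=\sqrt{1-s^2}\,Y+sY^2$, with $Y^2$ standard normal and independent of $Y$. So the expected number of noncandidates with $R_S\le t$ is at most $\varepsilon_K=\lambda P(\chi_\nu>K-1)$.

Let $p_S=P(R_S\le t\mid W,Y^0)$. This is a function of $\|Q_SY^0\|$, and it is at most $b_\nu K^{-\nu}$. Let $\Lambda$ be the sum of $p_S$ over all candidates. Then $|E\Lambda-\lambda|\le\varepsilon_K+o(1)$.

For a distinct, unlinked pair, the joint density of $(Q_SY^0,Q_TY^0)$ given $W$ is at most $1+o(1)$ times the product of the marginal densities, on the region where both are candidates. Linked pairs are handled by (A.6), applied to $Y^0$. Including the diagonal terms, we obtain
$$\operatorname{Var}\Lambda\le\lambda b_\nu K^{-\nu}+o(1).$$

The number of candidates is $O_P(1)$, and by (A.6), with probability tending to one no two of them are linked. Given $(W,Y^0)$, the joint law of the vectors $Q_SY^1$ over the candidates is therefore within $o_P(1)$, in total variation, of the product of its marginals. The conditional probability that no candidate has $R_S\le t$ is thus
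$$\prod(1-p_S)+o_P(1)=e^{-\Lambda}+O(\Lambda K^{-\nu})+o_P(1).$$
Letting $n\to\infty$ and then $K\to\infty$ gives $P(\min_SR_S>t)\to e^{-\lambda}$. □

**PROOF OF THEOREM 2.2.** Rotate so that $x$ lies on the first axis. Put
$$\sigma_*=\inf_\beta\mathrm{MAD}_k(Y-W\beta),\qquad R_*=\min_SR_S,\qquad\tau=\sqrt{2h/\pi},$$
and note that $a_n=\tau(b_\nu N)^{1/\nu}$. The triangle inequality gives $\big|O_n(x)-\|x\|/\sigma_*\big|\le O_n(0)$. By Lemma A.4 and since $\|x\|\to\infty$, it suffices to prove
$$O_n(0)=O_P(a_n),\qquad\sigma_*=(1+o_P(1))R_*/\tau.\tag{A.7}$$

For a unit vector $u$, let $S$ index the $h$ smallest deviations. Let $\bar X_S$ and $C_S$ be the mean and the centered sum-of-squares matrix of these points. Then $u'\bar X_S$ is within $r_h$ of the median, and $u'C_Su\le hr_h^2$. Hence
$$O_n(0)\le2+2\sqrt h\,\max_S(\bar X_S'C_S^{-1}\bar X_S)^{1/2}.$$
For fixed $S$, the quadratic form is distributed as $\|\bar X_S\|^2/\chi_\nu^2$ [Muirhead (1982), Theorem 3.2.12]. It exceeds $s^2$ with probability at most $b_\nu E\|\bar X_S\|^\nu s^{-\nu}=O(s^{-\nu})$. A union bound gives the first part of (A.7).

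For the second part we use the following observation. For fixed $K$, the expected number of sets with $R_S\le KN^{-1/\nu}$ is bounded. So a property whose conditional probability given $R_S\le KN^{-1/\nu}$ tends to one holds for all such sets simultaneously, with probability tending to one. Since $R_*=O_P(N^{-1/\nu})$, it then holds for all $S$ with $R_S\le2R_*$.

Put $f_1=Q_SY/R_S$, and complete it at random to an orthonormal basis $f_1,\dots,f_\nu$ of $L_S$. Under the conditioning, this is still a uniform frame among the zero-sum vectors on $S$. In particular $\|f_1\|_1=(1+o_P(1))\tau$.

*Lower bound.* Let $y$ be the vector $Y-W\beta$ centered at its median, and let $S$ index its $h$ entries of smallest modulus. The entries of $f_1$ sum to zero, so $\|f_1\|_\infty\le\|f_1\|_1/2$. By Lemma A.1(i),
$$R_S=f_1'y\le\|f_1\|_1r_{h-1}+\|f_1\|_\infty(r_h-r_{h-1})\le\|f_1\|_1\,\mathrm{MAD}_k(y).$$
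If $R_S>2R_*$, then $\|f_1\|_1\le\sqrt h$ gives $\mathrm{MAD}_k(y)\ge R_*/\tau$. Otherwise the observation above applies. Thus $\sigma_*\ge(1-o_P(1))R_*/\tau$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and $S$, and condition on $R_S\le KN^{-1/\nu}$. Let $v$ be the sign vector of $f_1$, with its first $\lceil\varepsilon h\rceil$ entries in $S$ replaced by zero. Then $f_1'v=(1-\varepsilon+o_P(1))\tau$. For $i\ge2$ we have $f_i'v=O_P(1)$ and $\|f_i\|_\infty=o_P(1)$. Put $\omega=R_S/(f_1'v)$ and define, on $S$,
$$y=\omega\Big(v-\sum_{i\ge2}(f_i'v)f_i\Big).$$
Then $\max_{i\in S}|y_i-\omega v_i|=o_P(\omega)$ and $Q_Sy=Q_SY$. The latter means that $y_i=Y_i-\beta_0-\beta'W_i$ on $S$ for some $(\beta_0,\beta)$. Use this formula to define $y_i$ for $i\notin S$.

The quantities $R_S$, $\beta$ and $(y_i)_{i\in S}$ depend only on the centered data in $S$. These are independent of the mean $(\bar Y_S,\bar W_S)\sim N_d(\mathbf 0,\mathbf I/h)$. Since $\beta_0=\bar Y_S-\beta'\bar W_S-\bar y_S$ and $\bar y_S=o_P(1)$, we get $\beta_0/\sqrt{1+\|\beta\|^2}=o_P(1)$. The observations outside $S$ are independent of those in $S$. So each sign occurs $(n-h)/2+o_P(n)$ times among the $y_i$ with $i\notin S$.

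Each sign also occurs $(1-\varepsilon)h/2+o_P(n)$ times in $v$. Consequently there is an interval about zero, of length $o_P(\omega)$, with fewer than $n/2$ entries of $y$ on either side of it. The median of $y$ is therefore $o_P(\omega)$, and $\mathrm{MAD}_k(y)\le(1+o_P(1))\omega$.

By the observation above, this applies to the set attaining $R_*$. Letting $\varepsilon\to0$ proves (A.7). □

**PROOF OF THEOREM 3.1.** Put $n_1=n-m$, $j=\nu-m+1$ and $N_1=\binom{n_1}d$. Call $X_1,\dots,X_{n_1}$ the *good* points. Since $k\le d-1$, we have $h\le(n+d)/2$, and so $n_1\ge n-\nu\ge(n+d)/2\ge h$. It follows that $d\le(1-\eta/2)n_1$. Thus (A.5) applies with $\eta/2$ in place of $\eta$:
$$1+O(x,Z)\ge n^{-C}N_1^{1/\nu}(1+\|x\|).\tag{A.8}$$
By Lemma A.1(ii), also $|\mathrm{Med}(u'Z)|\le n$ for every unit $u$.

*Part* (i). A slab containing $h$ points of $Z$ contains either $h$ good points, or some $z_i$ and at least $h-m=d+j-1$ good points. By Lemma A.2 and a union bound over $i$, w.h.p. every such slab has half-width at least $n^{-6}N_1^{-1/j}$. Lemma A.1(i) then shows that $O(\cdot,Z)$ is finite, with $O(0,Z)\le2n^7N_1^{1/j}$. By (A.8), minimizers exist and satisfy $\|PM(Z)\|\le n^CN_1^{1/j-1/\nu}$.

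*Part* (iii). Whatever the $z_i$ are, a slab containing $h$ points of $Z$ contains $d+(\nu-m)$ good points. Apply Lemma A.2(i) with $\nu-m$ in place of $j$, and argue as in part (i).

*Part* (ii). Let $c_0$ be the constant of Lemma A.3 for $\eta/2$, and take $c=c_0/2$. If $j\log n>cd$, then $d\ge\eta n$ by assumption. In that case $B_m\le2^{n/j}\le n^C$, and the claim follows from part (i) after enlarging $C$.

Assume therefore that $j\log n\le cd$. Rotate so that $z=(\rho,0,\dots,0)'$ with $\rho\ge0$, and define
$$V(x)=\Big(\frac{\rho-x_1}{\sqrt{1+\rho^2}},\,x_2,\dots,x_d\Big)'.$$
Then $V(z)=0$ and $\|V(x)\|\ge\|x-z\|/(1+\rho)$. The $n_1$ vectors $V(X_i)$ satisfy the assumptions of Lemma A.3 with $p=d-1$ and $\cos\alpha=\rho/\sqrt{1+\rho^2}$.

Each function $w'V(\cdot)$ supplied by that lemma has modulus at most $t$ at $d-1+j=h-m$ good points, and it vanishes at the $m$ copies of $z$. Since $\binom{n_1}{d-1}\ge N_1/n$, Lemma A.1(ii) gives, w.h.p. and for all $x$,
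$$1+O(x,Z)\ge n^{-C}N_1^{1/j}\,\|x-z\|/(1+\rho).\tag{A.9}$$

It remains to bound the outlyingness of $z$. Fix a unit vector $u$. If $|u'z-\mathrm{Med}(u'Z)|\le r_h$, the standardized deviation of $z$ is at most 2. Otherwise the $h$ smallest deviations all belong to good points, and Lemma A.2(i) gives $r_h\ge n^{-6}N_1^{-1/\nu}$. Hence, w.h.p.,
$$O(z,Z)\le2n^6(\rho+n)N_1^{1/\nu}.$$
Since $O(PM(Z),Z)\le O(z,Z)$, inequality (A.9) yields $\|PM(Z)-z\|\le n^C(1+\rho)^2N_1^{1/\nu-1/j}$. □
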